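# Leximin Approximation: A Sharp Threshold for Feasible Calls to an Approximate Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartman, Hassidim, Aumann and Segal-Halevi (2023) showed that $n$ calls to an $(\alpha,\epsilon)$-approximate solver for a certain single-objective program give a $(\rho,\epsilon^*)$-approximation of leximin with $n$ objectives, where
$$\rho=\frac{\alpha^2}{1-\alpha+\alpha^2},\qquad \epsilon^*=\frac{\epsilon}{1-\alpha+\alpha^2}.$$
They asked how far these factors can be improved.

We study algorithms that, like theirs, access the feasible region only through the solver and call it only on feasible programs. For every $\alpha\in(0,1)$, we prove that $\rho$ is a sharp threshold. Every fixed factor above $\rho$ requires $2^{\Omega(n)}$ calls, even with randomization and even for linear objectives over a polytope. Conversely, $2^{O(n)}$ calls suffice for every fixed factor below $\alpha$. On finite feasible regions, keeping $\rho$ and reducing $\epsilon^*$ by a fixed amount requires $2^{\Omega(\sqrt n)}$ calls.

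The threshold also appears outside the black-box model. For polynomial-time solvers that need a feasible starting point, attaining any fixed factor in $(\rho,\alpha]$ is PLS-complete in the worst case.

## 1 Introduction

A leximin-optimal solution makes the smallest of $n$ objective values as large as possible, breaks ties by the second-smallest, and so on. The Ordered Outcomes algorithm of Ogryczak and Śliwiński [7] finds one by solving $n$ single-objective programs. The $t$-th program maximizes the sum of the $t$ smallest values while preserving the sums secured earlier.

Hartman et al. [3] introduced a notion of leximin approximation and analyzed this algorithm with an inexact solver. A solver with multiplicative factor $\alpha$ gives leximin factor $\rho$; for example, $1/2$ becomes $1/3$. They left open whether this loss is necessary and, if so, what the best factor is. We show that, for algorithms that use the solver only on feasible programs, the best constant factor attainable with subexponentially many calls is exactly $\rho$.

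**The Challenge.** Consider three solutions with the following sorted objective values.

| Solution | Values | Prefix sums |
|---|---|---|
| $B^0$ | $(2,3,7,18)$ | $(2,5,12,30)$ |
| $B^*$ | $(4,4,4,18)$ | $(4,8,12,30)$ |
| $B^1$ | $(4,4,11,11)$ | $(4,8,19,30)$ |

A $1/2$-approximate solver may return $B^0$ in the first three iterations: the best possible increments of the secured sum are $4,6,14$, and $B^0$ gives $2,3,7$. In the last iteration it may return $B^*$, which preserves all the secured sums. The third value of $B^*$ is only $4/11$ of the third value of $B^1$.

This example defeats just one algorithm. One further call, with the prefix sums of $B^*$ as constraints, reveals $B^1$ and repairs the defect. A general lower bound must ensure that repairs keep creating new defects.

Convex feasible regions add a second difficulty. An algorithm can average solutions whose defects lie in different places, which dilutes all of them. We therefore need a solver that keeps almost every part of every answer defective for an exponentially long time.

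**Contributions.** Fix $\alpha\in(0,1)$ and $\epsilon\ge0$. We prove three groups of results.

First, we give lower bounds for black-box algorithms that call the solver only on feasible programs. Any fixed factor $\alpha'>\rho$ requires $2^{\Omega(n)}$ calls, whatever fixed additive error is allowed (Theorem 6). This holds for randomized algorithms and for linear objectives over polytopes. On finite regions, at multiplicative factor $\rho$, any fixed additive factor below $\epsilon^*$ requires $2^{\Omega(\sqrt n)}$ calls (Theorem 7).

Second, a backtracking algorithm attains $(\alpha',\epsilon)$ with $2^{O(n)}$ feasible calls, for every fixed $\alpha'<\alpha$ (Theorem 8). Thus $n$ calls suffice at $\rho$, while $2^{\Theta(n)}$ are needed throughout $(\rho,\alpha)$.

Third, we consider polynomial-time solvers that need a feasible starting point, and give the algorithm the full description of the problem. The factor $\rho$ is still attainable in polynomial time. Every fixed factor in $(\rho,\alpha]$ is PLS-complete in the worst case, and the hardness persists when lotteries are allowed (Theorem 9).

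These restrictions on the solver matter. A solver that could safely be run on every program, without a starting point, would decide *exactly* whether the egalitarian optimum reaches a given value: one would use that value as the constraint of the second program and inspect the answer. Our lower bounds make no claim about algorithms with this additional power.

**Organization.** Section 2 defines the model. Section 3 constructs the hard solutions, and Section 4 derives the lower bounds. Section 5 gives the backtracking algorithm, Section 6 treats computational complexity, and Section 7 lists open questions. Two proofs appear in the appendices.

### 1.1 Related Work

The closest work is [3]. Its negative result (Theorem 8 there) is a two-objective example in which Ordered Outcomes, with a $0.9$-approximate solver, attains only about $0.896$. That example does not match the guarantee of about $0.890$, and it concerns only that algorithm. We know of no published lower bound below $\alpha$ for general algorithms in this setting. Our basic block comes from making the inequalities of [3, Appendix B.3] tight, and our upper bound adapts an estimate from the same analysis.

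Other work uses different approximation notions or different solvers. Henzinger et al. [4] introduced the additive notion that [3] generalizes. Abernethy, Schapire and Syed [1] show that arbitrarily small solver errors can move the output far from the exact leximin vector. Their measure is distance from that vector, which the notion of [3] does not try to control. A later paper of Hartman et al. [2] converts an $\alpha$-approximate *utilitarian* solver into an $\alpha$-approximate leximin lottery. It uses a weaker definition of approximation, and our bounds do not apply to it.

Forcing an improvement process to simulate a counter is a standard idea, going back at least to Klee and Minty [6]. Our counter has the additional property that almost all positions stay defective, whichever repairs are chosen. The class PLS is due to Johnson, Papadimitriou and Yannakakis [5]. Scheder and Tantow [8] prove PLS-completeness for other problems with lexicographic objectives.

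## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Throughout, $\alpha\in(0,1)$, $\beta=1-\alpha$ and $\epsilon\ge0$. The factors $\rho,\epsilon^*$ defined in the abstract satisfy
$$1-\rho=\rho\beta/\alpha^2,\qquad \epsilon^*=\rho\epsilon/\alpha^2 .$$

**Leximin approximation.** A problem consists of a feasible region $S$ and objectives $f_1,\dots,f_n:S\to\mathbb R_{\ge0}$. Let $V_j(x)$ be the $j$-th smallest objective value of $x$, and let $L_t(x)=V_1(x)+\dots+V_t(x)$, with $L_0=0$.

Let $\alpha'\in(0,1]$ and $\epsilon'\ge0$. Following [3], $y$ is *$(\alpha',\epsilon')$-preferred* over $x$ if, for some $t\in[n]$,
$$V_j(y)\ge V_j(x)\ \text{ for all } j<t,\qquad \alpha'V_t(y)>V_t(x)+\epsilon' .$$
A solution $x\in S$ is an *$(\alpha',\epsilon')$-leximin-approximation* if no $y\in S$ is $(\alpha',\epsilon')$-preferred over it.

**The solver.** For a *level* $t\in[n]$ and real numbers $Z=(Z_1,\dots,Z_{t-1})$, the program $\mathrm P_t(Z)$ is
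$$\max\ L_t(x)-Z_{t-1}\qquad\text{s.t.}\quad x\in S,\quad L_j(x)\ge Z_j\ \text{ for all } j<t,$$
where $Z_0=0$. This is program (P2) of [3], written in terms of $Z_j=z_1+\dots+z_j$. Their linearization (P3) is equivalent, with auxiliary variables that can be computed from $x$ [3, Lemma 7 and Appendix B.2]. Our results therefore apply to both.

Given a feasible program, an *$(\alpha,\epsilon)$-solver* returns a feasible $x$ such that
$$L_t(x)-Z_{t-1}\ \ge\ \alpha\bigl(L_t(y)-Z_{t-1}\bigr)-\epsilon\quad\text{for every feasible } y. \tag{1}$$

Ordered Outcomes calls the solver at levels $t=1,\dots,n$, sets $Z_t$ to the value of $L_t$ at the $t$-th answer, and outputs the last answer. Each answer is feasible for the next program, so all its calls are feasible.

**Theorem** ([3, Theorem 9]). *With an $(\alpha,\epsilon)$-solver, Ordered Outcomes outputs a $(\rho,\epsilon^*)$-leximin-approximation.*

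**Reductions.** A *reduction* is a possibly randomized algorithm that knows $n,\alpha,\epsilon$ and the objectives, and learns about $S$ only by calling the solver. Its computation is unlimited. It may choose levels and constraints adaptively. It may also output a point that the solver never returned, such as a convex combination of answers.

A run is *successful* for $(\alpha',\epsilon')$ if all its calls are feasible programs and its output is an $(\alpha',\epsilon')$-leximin-approximation. A reduction *attains* $(\alpha',\epsilon')$ on a class of problems if it is successful with probability at least $2/3$, for every problem in the class and every $(\alpha,\epsilon)$-solver. We count calls in the worst case.

## 3 The Hard Solutions

In this section and the next, solutions are vectors in $\mathbb R^n_{\ge0}$, and $f_i(x)=x_i$.

### 3.1 A Single Block

Fix an integer $m\ge1$ and a *scale* $v>0$ with $v\ge\epsilon/\alpha$. Define
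$$d_j=\frac{(1-\beta^j)(\beta v+\epsilon)}{\alpha}\quad(j\ge0),\qquad e=\frac{d_{m+1}}{\alpha}.$$
Then $d_0=0$, and substitution gives
$$d_j=\beta(v+d_{j-1})+\epsilon,\qquad e=\beta(v+e+d_m)+\epsilon, \tag{2}$$
$$\rho e=(1-\beta^{m+1})\bigl((1-\rho)v+\epsilon^*\bigr). \tag{3}$$

Let $a_j=v-d_j+d_{j-1}=v-\beta^{j-1}(\beta v+\epsilon)$. We use three blocks of length $m+2$:
$$\begin{aligned}
B^0&=(a_1,\dots,a_m,\ v+d_m,\ v+2e),\\
B^*&=(v,\dots,v,\ v,\ v+2e),\\
B^1&=(v,\dots,v,\ v+e,\ v+e).
\end{aligned}$$
Coordinate $m+1$ of a block is called *critical*. The example in the introduction has $\alpha=1/2$, $\epsilon=0$, $m=2$ and $v=4$.

### 3.2 Words of Blocks

Fix $r$ with $r(m+2)\le n$, and $v_1>0$ with $v_1\ge\epsilon/\alpha$. For $p\in[r]$, let $v_p=(4/\alpha^3)^{p-1}v_1$, and let $e_p$ be the value of $e$ at scale $v_p$.

For a word $w\in\{0,*,1\}^r$, the vector $u(w)$ starts with $n-r(m+2)$ zeros and continues with the blocks $B^{w_1},\dots,B^{w_r}$, at scales $v_1,\dots,v_r$. Let $K$ be the convex hull of all these vectors, and let $\bar u=u(1^r)$. The *deficit* of $x\in K$ at level $t$ is
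$$D_t(x)=L_t(\bar u)-L_t(x).$$

**Lemma 1.** *Every vector in $K$ is nonnegative and sorted, so each $L_t$ is linear on $K$. The deficits of $u(w)$ vanish on the initial zeros. Within block $p$ they depend only on $w_p$, as follows, with $d_j,e$ taken at scale $v_p$:*
$$w_p=0:\ (d_1,\dots,d_m,e,0),\qquad w_p=*:\ (0,\dots,0,e,0),\qquad w_p=1:\ (0,\dots,0).$$
*In particular, $L_t(y)\le L_t(\bar u)$ for all $y\in K$.*

*Proof.* Each block is sorted, since $0\le\alpha v-\epsilon=a_1\le\dots\le a_m\le v$ and $0\le d_m\le e$. As $\epsilon\le\alpha v$, we have $e\le v/\alpha^2$. The entries at scale $v$ are therefore at most $3v/\alpha^2$. The entries at the next scale are at least $4v/\alpha^2-\epsilon\ge3v/\alpha^2$. Hence each $u(w)$ is sorted, and so are convex combinations of these vectors.

All three blocks have sum $(m+2)v+2e$, so earlier blocks contribute nothing to a deficit. Subtracting prefix sums within a block gives the listed values. ∎

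Order the symbols by $0<*<1$. By Lemma 1, raising a symbol never increases a deficit.

A word $w'$ is a *repair of $w$ at $p$* if $w_p=*$, $w'_p=1$, and $w'_i\ge w_i$ for all $i<p$. The symbols after $p$ are unrestricted. A level $t$ is *urgent* for $w$ if it is the critical coordinate of a block $p$ with $w_p=*$. The next lemma shows that a solver needs to change the word only at urgent levels.

**Lemma 2.** *Let $w'=w$ if $t$ is not urgent for $w$. Otherwise, let $w'$ be any repair of $w$ at the block containing $t$. Then $x=u(w)$ and $x'=u(w')$ satisfy*
$$L_j(x')\ge L_j(x)\ \text{ for all } j<t,\qquad L_t(x')\ge\alpha L_t(\bar u)+\beta L_{t-1}(x)-\epsilon. \tag{4}$$

*Proof.* No symbol up to and including the block containing $t$ is lowered, which gives the first part. The second part is equivalent to
$$D_t(x')\le\beta\bigl(\bar u_t+D_{t-1}(x)\bigr)+\epsilon .$$
This is clear when $D_t(x')=0$, which includes the urgent case. If $t$ is not urgent and $D_t(x)\ne0$, then $t$ is one of the first $m+1$ coordinates of a block $B^0$. There, (2) gives equality. ∎

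The inequalities (4) are linear in the pair $(x,x')$. Together with (1) and the last statement of Lemma 1, this gives the following.

**Observation 3.** *Convex combinations of pairs in $K\times K$ that satisfy (4) also satisfy (4). Suppose that $S\subseteq K$, that $x,x'\in S$ satisfy (4), and that $x$ is feasible for $\mathrm P_t(Z)$. Then $x'$ is a valid answer of an $(\alpha,\epsilon)$-solver to $\mathrm P_t(Z)$.*

A star marks a defect, and the defect survives averaging if most of the weight has a star in the same position.

**Lemma 4.** *Let $x=\sum_w\lambda_wu(w)$ be a convex combination in which the words with $w_p=*$ have total weight at least $1-\delta$. Suppose that*
$$(\alpha'-\delta)e_p>(1-\alpha')v_p+\epsilon'. \tag{5}$$
*Let $y$ be the combination obtained by changing the $p$-th symbol of every word to $1$. Then $y$ is $(\alpha',\epsilon')$-preferred over $x$.*

*Proof.* Let $t$ be the critical coordinate of block $p$. Then $y_j\ge x_j$ for $j<t$, while $y_t=v_p+e_p$ and $x_t\le v_p+\delta e_p$. By (5), $\alpha'y_t>x_t+\epsilon'$. ∎

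## 4 Lower Bounds

### 4.1 Keeping Almost All the Stars

Lemmas 2 and 4 suggest a game on words. The algorithm points to a star, and the solver must repair it. The solver wants almost all symbols to remain stars. It can slow the algorithm down by writing zeros just after the repaired position, since a zero never has to be repaired. It cannot afford many zeros at once, however, so it must eventually turn them back into stars. The following rule decides when.

Fix $\delta\in(0,1]$ and put $g=\lceil6/\delta\rceil$. The *window* of a position $p$ is $W(p)=\{p+1,\dots,p+g\}\cap[r]$.

**Heights.** Let $R=\{p_1<\dots<p_k\}\subseteq[r]$. The step from $p_i$ to $p_{i+1}$ is *short* if $p_{i+1}\in W(p_i)$, and *long* otherwise. Define $h(p_1)=0$ and
$$h(p_{i+1})=\begin{cases}h(p_i)+1&\text{after a short step},\\ \max\{h(p_i)-2,\,0\}&\text{after a long step}.\end{cases}$$
The height of $p$ depends only on the elements of $R$ up to $p$.

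**Configurations.** A *configuration* is a pair $C=(R,Q)$ with $Q\subseteq R\subseteq[r]$ such that:

- $W(p)\cap R=\emptyset$ for every $p\in Q$;
- the heights of the elements of $Q$, computed in $R$, strictly decrease from left to right.

The elements of $Q$ are called *locked*. The word $w(C)$ has $1$ on $R$, has $0$ on the windows of locked elements, and has $*$ elsewhere. We abbreviate $u(w(C))$ to $u(C)$. The initial configuration is $C_0=(\emptyset,\emptyset)$.

**Moves.** If $w(C)$ has a star at $q$, the *move at $q$* produces $C'=(R',Q')$, where
$$R'=\{p\in R:p<q\}\cup\{q\},\qquad Q'=\{p\in Q:p<q,\ h(p)>h(q)\}\cup\{q\}.$$
Here heights are computed in $R'$.

The pair $C'$ is a configuration. Indeed, $q$ is the last element of $R'$, it lies in no previously locked window, and it is lower than all retained locked elements. Before $q$, the only change in the word is that some zeros become stars. Hence $w(C')$ is a repair of $w(C)$ at $q$.

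**Lemma 5.** *Let $r\ge16/\delta^2$. There are an integer $T\ge2^{\delta^2r/32-2}$ and a polynomial-time computable function $\kappa$ from configurations to nonnegative integers such that:*

1. *$\kappa(C_0)=0$;*
2. *a move increases $\kappa$ by at most $1$;*
3. *if $\kappa(C)<T$, then $w(C)$ has at least $(1-\delta)r$ stars.*

The proof is in Appendix A; the idea is as follows. To take a short step from height $j$, the algorithm must first unlock the window. This requires jumping over it, falling to height $j-2$, and climbing back to $j$. The cost of a short step therefore obeys the Fibonacci recurrence. While all heights are small, few windows are locked and there are few ones.

For a level $t$, let $\operatorname{next}_t(C)=C$ if $t$ is not urgent for $w(C)$. Otherwise, let $\operatorname{next}_t(C)$ be the result of the move at the block containing $t$. By Lemma 2, the pair $\bigl(u(C),u(\operatorname{next}_t(C))\bigr)$ always satisfies (4).

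### 4.2 The Multiplicative Factor

**Theorem 6.** *Let $\alpha'=\rho+\Delta\le1$ with $\Delta>0$, and let $\epsilon'\ge0$. Let $m$ be the least positive integer with $\beta^{m+1}\le\Delta/2$, and suppose that $r=\lfloor n/(m+2)\rfloor\ge64/\Delta^2$. Every reduction that attains $(\alpha',\epsilon')$ on polytopes in $\mathbb R^n_{\ge0}$, with $f_i(x)=x_i$, makes at least*
$$2^{\Delta^2r/128-4}$$
*calls. A deterministic reduction needs this many rounds even if it may make arbitrarily many calls in each round.*

For fixed $\alpha$ and $\Delta$, the bound is $2^{\Omega(n)}$. One may also let $\Delta$ depend on $n$. Since $m=O(\log(2/\Delta))$ for fixed $\alpha$, polynomially many calls attain a factor of at most $\rho+O(\log n/\sqrt n)$.

*Proof.* Put $\delta=\Delta/2$, choose $v_1>\max\{\epsilon/\alpha,\epsilon'/\Delta\}$, and take $T,\kappa$ from Lemma 5. Define nonempty nested polytopes
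$$S_i=\operatorname{conv}\{u(C):\kappa(C)\le i\}\quad(0\le i<T),\qquad S_T=K.$$

*Step 1: no point of $S_{T-1}$ is an $(\alpha',\epsilon')$-leximin-approximation in $S_T$.*
Such a point is a convex combination of vectors whose words have at least $(1-\delta)r$ stars each. By averaging, some position has a star with total weight at least $1-\delta$. Also,
$$(\alpha'-\delta)(1-\beta^{m+1})\ge\alpha'-\delta-\beta^{m+1}\ge\rho .$$
Hence (3) gives, for every $p$,
$$(\alpha'-\delta)e_p\ge(1-\rho)v_p=(1-\alpha')v_p+\Delta v_p>(1-\alpha')v_p+\epsilon'.$$
Lemma 4 now supplies a preferred point in $S_T$.

*Step 2: the solvers.*
For a program that is feasible over $S_T$, define its *rank* as the least $i$ such that it is feasible over $S_i$. For each program $\mathrm P_t(Z)$ of rank $i<T$, fix a feasible convex combination $\sum_C\lambda_Cu(C)$ that uses only configurations with $\kappa(C)\le i$. The *standard answer* to this program is
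$$\sum_C\lambda_C\,u(\operatorname{next}_t(C)).$$
It lies in $S_{i+1}$ by Lemma 5. By Observation 3, it is a valid answer over every $S_j$ with $j>i$.

The solver for $S_j$ gives the standard answer to programs of rank less than $j$, and a fixed optimal answer to programs of rank $j$. The latter satisfies (1) because feasible solutions have nonnegative objective value. All other programs are infeasible over $S_j$. Thus each $S_j$ has an $(\alpha,\epsilon)$-solver.

*Step 3: counting calls.*
Suppose that the reduction makes at most $N$ calls. Fix its random choices, and suppose that its run on $S_T$ is successful. By Step 1, the output lies outside $S_{T-1}$. Let $I$ be the set of ranks of its calls, so $|I|\le N$.

We claim that the run on $S_i$ is unsuccessful whenever $i<T$ and $i\notin I$. The two runs agree as long as all calls have rank less than $i$. If some call has rank greater than $i$, the first such call is also made on $S_i$, where it is infeasible. Otherwise the two runs have the same output, which lies outside $S_i$. This proves the claim.

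Consequently, for every outcome of the random choices,
$$\mathbf 1[\text{success on }S_T]+\frac1T\sum_{i=0}^{T-1}\mathbf 1[\text{success on }S_i]\le1+\frac NT .$$
The left side has expectation at least $4/3$. Hence $N\ge T/3\ge2^{\Delta^2r/128-4}$.

*Step 4: counting rounds.*
Suppose that a deterministic reduction uses $k<T$ rounds on $S_T$. We show by induction that the calls in round $j$ have rank at most $j-1$. All earlier calls have rank less than $j-1$, so they receive the same answers on $S_{j-1}$. The calls of round $j$ are therefore also made on $S_{j-1}$, and must be feasible there.

It follows that the whole run is the same on $S_k$. Its output thus lies in $S_k\subseteq S_{T-1}$, contradicting Step 1. ∎

### 4.3 The Additive Factor

**Theorem 7.** *Fix $\alpha\in(0,1)$, $\epsilon>0$ and $0\le\epsilon'<\epsilon^*$. Every reduction that attains $(\rho,\epsilon')$ on finite subsets of $\mathbb R^n_{\ge0}$, with $f_i(x)=x_i$, makes $2^{\Omega(\sqrt n)}$ calls.*

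*Proof.* Let $v_1=\epsilon/\alpha$. Given $r$, choose the least $m\ge1$ such that
$$\beta^{m+1}\bigl((1-\rho)v_r+\epsilon^*\bigr)<\epsilon^*-\epsilon' .$$
Since $v_r=2^{O(r)}$, we have $m=O(r)$. For large $n$, we can therefore take $r=\Omega(\sqrt n)$ with $r\ge64$ and $r(m+2)\le n$.

By (3), $\rho e_p>(1-\rho)v_p+\epsilon'$ for every $p$. This is (5) with $\alpha'=\rho$ and $\delta=0$. So whenever $w$ contains a star, some $u(w')$ is $(\rho,\epsilon')$-preferred over $u(w)$.

Now apply Lemma 5 with $\delta=1/2$, and define $S_0,\dots,S_T$ as before but without taking convex hulls. Every point of $S_{T-1}$ comes from a word with a star, so Step 1 holds. In Step 2, each fixed feasible point is a single vector $u(C)$, so its standard answer belongs to $S_{i+1}$. Step 3 is unchanged and gives $T/3=2^{\Omega(\sqrt n)}$ calls. ∎

## 5 A Matching Upper Bound

The loss in Ordered Outcomes arises when a prefix sum grows after the next level has already been optimized. Algorithm 1 repeats a level whenever this growth is significant. It has a parameter $\eta>0$ and starts with $\mathrm{Refine}(1,\cdot)$, which needs no initial solution.

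**Algorithm 1: $\mathrm{Refine}(t,x)$**

1. If $t=n+1$, return $x$.
2. Set $\ell_t\leftarrow L_{t-1}(x)$.
3. Replace $x$ by the solver's answer to $\mathrm P_t(L_1(x),\dots,L_{t-1}(x))$, and set $z_t\leftarrow L_t(x)-\ell_t$.
4. Set $x\leftarrow\mathrm{Refine}(t+1,x)$.
5. If $L_{t-1}(x)-\ell_t\le\eta\,(V_t(x)+\epsilon)$, return $x$. Otherwise, go to line 2.

Every call is feasible, because the current solution satisfies its constraints.

**Theorem 8.** *Let $0<\alpha'<\alpha$ and $\eta=\alpha/\alpha'-1$. On every problem, Algorithm 1 outputs an $(\alpha',\epsilon)$-leximin-approximation using at most $n\bigl(1+2/(\eta\alpha^2)\bigr)^{n-1}$ calls to an $(\alpha,\epsilon)$-solver.*

The proof is in Appendix B. Together, Theorems 6 and 8 show that the number of calls needed to attain $(\alpha',\epsilon)$ is $2^{\Theta(n)}$ for every fixed $\alpha'\in(\rho,\alpha)$.

No number of calls suffices when $\alpha'>\alpha$. For $n=1$, a solver may always return $\alpha v$ on both $\{\alpha v\}$ and $[\alpha v,v]$. For large $v$, no output is acceptable for both regions.

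## 6 Using a Warm-Start Solver

We now drop the black-box restriction. A family of problems is *explicit* if solutions are strings of polynomial length, objective values are nonnegative integers, and one can test membership, evaluate the objectives and find some solution in polynomial time.

A *warm-start solver* receives a program $\mathrm P_t(Z)$ together with a feasible solution of it, and returns a feasible answer satisfying (1). Ordered Outcomes can always supply such a solution. With a polynomial-time warm-start solver, it therefore attains $(\rho,\epsilon^*)$ in polynomial time.

The *lottery version* of a family has distributions over solutions as its feasible region, and expected values as its objectives. Algorithms read and write lotteries as lists with rational probabilities.

We use the standard complete problem for the local-search class PLS [5]. Given circuits $\pi:\{0,1\}^b\to\{0,\dots,2^b-1\}$ and $\nu:\{0,1\}^b\to\{0,1\}^b$, the task is to find a *local optimum*: a string $s$ with $\pi(\nu(s))\le\pi(s)$.

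**Theorem 9.** *Fix a rational $\alpha\in(0,1)$, a factor $\alpha'\in(\rho,\alpha]$, and $\epsilon'\ge\epsilon\ge0$.*

1. *For every explicit family with a polynomial-time warm-start $(\alpha,\epsilon)$-solver, finding an $(\alpha',\epsilon')$-leximin-approximation reduces to a problem in PLS.*
2. *For some such family, this task is PLS-hard. The lottery version of that family also has a polynomial-time warm-start $(\alpha,\epsilon)$-solver, and the task is PLS-hard for it too.*

*Proof.* (1) Given $x$, call the solver on $\mathrm P_t(L_1(x),\dots,L_{t-1}(x))$ with starting point $x$, for each $t$. If some answer $x'$ has $L_t(x')>L_t(x)$, move to it. This increases $(L_1,\dots,L_n)$ lexicographically. That vector can be encoded as one integer of polynomial length, so this search defines a PLS problem.

Suppose that no move is available, and that $V_j(y)\ge V_j(x)$ for all $j<t$. Then $y$ is feasible for the $t$-th program, and (1) gives
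$$\alpha V_t(y)\le\alpha\bigl(L_t(y)-L_{t-1}(x)\bigr)\le V_t(x)+\epsilon .$$
So $x$ is an $(\alpha,\epsilon)$-leximin-approximation, and hence an $(\alpha',\epsilon')$-leximin-approximation.

(2) It suffices to construct an $(\alpha,0)$-solver, so we build the blocks with $\epsilon=0$. Given $\pi$ and $\nu$, take $\Delta,m,\delta$ as in Theorem 6 and its proof. Choose $r=O(b)$ large enough that Lemma 5 applies with $T\ge2^b$, and let $n=r(m+2)$. Choose $v_1>\epsilon'/\Delta$, with $O(r)$ bits, so that all block entries are integers.

There are two kinds of solutions:

- *Ordinary* solutions are pairs $(C,s)$ with $\kappa(C)\le\pi(s)$. Their objective vector is $u(C)$.
- *Terminal* solutions are pairs $(w,s)$, where $w$ is any word and $s$ is a local optimum. Their objective vector is $u(w)$.

This family is explicit, with initial solution $(C_0,0^b)$.

At level $t$, the solver inspects the string $s$ of its starting point. If $s$ is a local optimum, it returns $(1^r,s)$, whose deficits all vanish. Otherwise the starting point is an ordinary solution $(C,s)$, and the solver returns $(\operatorname{next}_t(C),\nu(s))$. This is a solution, because
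$$\kappa(\operatorname{next}_t(C))\le\kappa(C)+1\le\pi(s)+1\le\pi(\nu(s)).$$
In both cases the objective vectors satisfy (4). On a lottery, the solver applies this rule to every solution in the support. Observation 3, applied to the objective vectors, shows that both solvers are valid.

Every ordinary solution has $\kappa(C)<2^b\le T$. Since a local optimum exists, every $u(w)$ is the objective vector of some solution. By Lemma 4 and Step 1 in the proof of Theorem 6, some solution is $(\alpha',\epsilon')$-preferred over each ordinary solution. Likewise, some lottery is preferred over each lottery supported on ordinary solutions.

Thus every $(\alpha',\epsilon')$-leximin-approximation is a terminal solution, or has one in its support. It therefore reveals a local optimum. ∎

## 7 Conclusion and Future Work

For reductions that make only feasible calls, the multiplicative factor of Hartman et al. [3] is the best constant attainable with subexponentially many calls, even over polytopes. For polynomial-time warm-start solvers, a general polynomial-time improvement by a constant would solve every problem in PLS in polynomial time.

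Several questions remain. The objective values in Theorem 6 span a ratio of $2^{\Theta(n)}$, and we do not know the number of calls needed when this ratio is polynomial. Theorem 7 uses finite regions, so averaging might improve the additive factor on convex ones. Theorem 8 does not cover the endpoint $\alpha'=\alpha$. Finally, the family in Theorem 9 is constructed for the proof, and it would be interesting to find the same threshold in a standard allocation problem.

## Appendix A: Proof of Lemma 5

Let $F_0=F_1=1$ and $F_j=F_{j-1}+F_{j-2}$. Put
$$H=\lfloor\delta^2r/16\rfloor-1\ge0,\qquad T=F_H .$$
Since $F_j\ge2F_{j-2}$, we have $T\ge2^{(H-1)/2}\ge2^{\delta^2r/32-2}$.

For $R=\{p_1<\dots<p_k\}$, define $\tau(p_1)=0$ and
$$\tau(p_{i+1})=\begin{cases}\tau(p_i)+F_{h(p_i)}&\text{after a short step},\\ \tau(p_i)&\text{after a long step}.\end{cases}$$
Like the height, $\tau(p)$ depends only on the elements of $R$ up to $p$. For $C=(R,Q)$, set
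$$\kappa(C)=\max\Bigl(\{0\}\cup\{\tau(p)+F_{h(p)}:p\in R\setminus Q\}\Bigr).$$
This is computable in polynomial time, and $\kappa(C_0)=0$, which is property 1.

A short step cannot start at a locked element, since the window of such an element is disjoint from $R$. Induction along $R$ therefore gives
$$\tau(p)\le\kappa(C)\qquad\text{for all }p\in R. \tag{6}$$

**Property 2.** Let $C'=(R',Q')$ result from a move at $q$. The values of $h$ and $\tau$ at elements before $q$ do not change. We first show that, in $R'$,
$$\tau(q)\le\kappa(C). \tag{7}$$
This is clear if $q$ is the first element of $R'$. It follows from (6) if the step into $q$ is long. If that step is short and starts at $p$, then $W(p)$ contains the star $q$ of $w(C)$. Hence $p\notin Q$, and $\tau(q)=\tau(p)+F_{h(p)}\le\kappa(C)$.

Now take $p\in R'\setminus Q'$, so that $p<q$, and write $j=h(p)$. We must show that $\tau(p)+F_j\le\kappa(C)+1$. There are three cases.

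- If $p\notin Q$, then $\tau(p)+F_j\le\kappa(C)$ by definition.
- If $p\in Q$ and $j\le1$, then $F_j=1$, and (6) suffices.
- Suppose that $p\in Q$ and $j\ge2$. Since the move unlocks $p$, we have $h(q)\ge j$. The window $W(p)$ consists of zeros of $w(C)$, so it contains no element of $R'$. The step out of $p$ in $R'$ is therefore long, and ends at height $j-2$. Heights increase only in short steps, and only by $1$. So between $p$ and $q$ there is a short step from height $j-2$ and another from height $j-1$. By (7),
$$\tau(p)+F_j=\tau(p)+F_{j-2}+F_{j-1}\le\tau(q)\le\kappa(C).$$

**Property 3.** Let $\kappa(C)<F_H$. The claim is trivial for $R=\emptyset$, so assume otherwise.

Every height is at most $H$. If not, some short step would start at height $H$, and its endpoint would have $\tau\ge F_H$, contradicting (6). Locked elements have distinct heights, so $|Q|\le H+1$. The word therefore has at most $g(H+1)$ zeros.

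Suppose that $R$ has $s$ short steps and $l$ long steps. Each long step has length greater than $g$, so $l\le r/g$. The last height is at least $s-2l$, so $s\le H+2l$. The number of ones is thus
$$|R|=1+s+l\le H+1+3r/g .$$
Finally, $g\ge6/\delta$ and $g+1\le8/\delta$. The number of symbols other than stars is at most
$$(g+1)(H+1)+\frac{3r}{g}\le\frac8\delta\cdot\frac{\delta^2r}{16}+\frac{\delta r}{2}=\delta r .\qquad∎$$

## Appendix B: Proof of Theorem 8

We use the following fact throughout. During an invocation of $\mathrm{Refine}(t,\cdot)$, the values $L_1,\dots,L_{t-1}$ of the current solution never decrease. This holds because every call made within the invocation has their current values among its constraints.

**Number of calls.** The loop at level $1$ runs once, since $L_0=\ell_1=0$. Fix an invocation at level $t\ge2$. While it runs, the values $\ell_j,z_j$ of the enclosing invocations $j<t$ are fixed. They satisfy $z_j\ge0$, and $\ell_j\ge\ell_{j-1}+z_{j-1}$ for $j\ge2$.

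Let $x$ be the current solution at any moment of this invocation, and put $A_j=L_j(x)-\ell_j$ for $j<t$. By monotonicity, $A_j\ge z_j$, and $x$ is feasible for the latest call at level $j$. Thus (1) gives
$$0\le z_j\le A_j\le(z_j+\epsilon)/\alpha. \tag{8}$$
For $2\le j<t$, it follows that
$$A_j=V_j(x)+L_{j-1}(x)-\ell_j\le V_j(x)+A_{j-1}-z_{j-1}\le V_t(x)+\epsilon+\beta A_{j-1}.$$
As $A_1=V_1(x)$, induction gives $A_j\le(V_t(x)+\epsilon)/\alpha$ for all $j<t$. Writing $G=z_{t-1}+\epsilon$, we obtain
$$G\le A_{t-1}+\epsilon\le2\,(V_t(x)+\epsilon)/\alpha .$$

Whenever the test in line 5 fails, $L_{t-1}$ has therefore risen by more than $\eta\alpha G/2$ during that pass through the loop. By (8), $L_{t-1}$ stays in the fixed interval $[\ell_{t-1},\ell_{t-1}+G/\alpha]$. If $G=0$, the test cannot fail. If $G>0$, it fails at most $2/(\eta\alpha^2)$ times.

Each invocation thus makes at most $c=1+2/(\eta\alpha^2)$ passes. The algorithm terminates after at most $\sum_{t=1}^nc^{t-1}\le nc^{n-1}$ calls.

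**Correctness.** Let $x$ be the output, fix $t$, and consider the last call at level $t$, with its values $\ell_t,z_t$. No call is made after the corresponding pass ends, since a call at a lower level would lead to another call at level $t$. So the test of that pass succeeded with this $x$. Hence $s=L_{t-1}(x)-\ell_t$ satisfies
$$0\le s\le\eta\,(V_t(x)+\epsilon).$$
By monotonicity, $x$ is feasible for that call, and $z_t\le L_t(x)-\ell_t=V_t(x)+s$.

Let $y\in S$ satisfy $V_j(y)\ge V_j(x)$ for all $j<t$. Then $y$ is also feasible for that call, and (1) gives
$$\alpha\,(V_t(y)+s)\le\alpha\,(L_t(y)-\ell_t)\le z_t+\epsilon\le V_t(x)+s+\epsilon .$$
Consequently,
$$\alpha V_t(y)\le V_t(x)+\epsilon+\beta s\le(1+\eta)(V_t(x)+\epsilon).$$
Since $\alpha/(1+\eta)=\alpha'$, this says that $\alpha'V_t(y)\le V_t(x)+\epsilon$. As $t$ was arbitrary, no solution is $(\alpha',\epsilon)$-preferred over $x$. ∎
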